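\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Consistent Feature Selection\\ for Analytic Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A fitted neural network is easier to interpret when it uses exactly the inputs that matter.
Dinh and Ho proved that the Group Lasso, followed by the Adaptive Group Lasso, finds these inputs with probability tending to one for analytic networks of any depth.

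In this work, we give a shorter and more elementary proof of their theorem.
We control the gradient of the sampling error instead of its values, so that the error can be absorbed into the penalty weights.
One deterministic inequality then handles both stages of the procedure, and the probabilistic part reduces to the variance of a sample mean.
The chi-squared tail bound, the covering argument and Young's inequality are no longer needed.
The proof also gives a finite-sample statement, allows more choices of tuning parameters, and requires only that the noise have finite variance.
\end{abstract}

\section{Introduction}

In many scientific uses of neural networks, knowing which features influence the response is as valuable as predicting it.
A common way to find them is to penalize, as one group, the first-layer weights attached to each feature.
This is the Group Lasso (GL) of \citet{yuan2006}.
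The Adaptive Group Lasso (AGL) refits the model with heavier penalties on the groups that were small in a preliminary fit \citep{zou2006,wang2008}.

The theory of these methods is delicate for networks, since the risk may be minimized on a singular set of positive dimension.
\citet{dinh2020a} treated irreducible networks with one hidden layer.
\citet[Theorem 3.6]{dinh2020b} then showed that the two-stage procedure GL+AGL is selection consistent for analytic networks of any depth.
Related results have since been obtained for the selection of hidden nodes \citep{ho2021}, for dynamical systems \citep{bellot2021} and for multitask learning \citep{li2026}.

The original proof of the theorem for deep networks is the only one we know of.
It rests on a uniform bound for the difference $R_n-R$ between the empirical and expected risks.
This bound takes a tail inequality and a covering argument to prove.
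It also leaves an additive error in the later estimates, which has to be balanced against the penalty.

In this work, we use the Lipschitz constant of $R_n-R$ instead.
The resulting error has the same form as the penalty, so its only effect is to shift the penalty weights.
This device is familiar from the analysis of the Lasso in identifiable models \citep{bickel2009,beyhum2022}.
We show that it reduces both stages of GL+AGL to a single inequality.
All lemmas are proved in full.

\section{Feature selection with analytic networks}

We work with the model of \citet{dinh2020b}.
A network with parameter $\alpha=(P,p,S,Q,q)$ in the cube $\mc W=[-A,A]^m$ sends $x\in\R^{d_0}$ to a real number through
\begin{itemize}
\item an input layer $h_1=Px+p$, where $P\in\R^{d_1\times d_0}$;
\item hidden layers $h_j=\phi_{j-1}(S,h_{j-1},\dots,h_1)$ for $2\le j\le L-1$, with real analytic maps $\phi_{j-1}$;
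\item an output layer $f_\alpha(x)=Qh_{L-1}+q$.
\end{itemize}
Thus $f_\alpha(x)$ is analytic in $(\alpha,x)$ on a neighborhood of $\mc W\times\R^{d_0}$, and it depends on $P$ and $x$ only through $Px$.
We write $P^{[:,k]}$ for the $k$-th column of $P$, and $\|\cdot\|$ for the Euclidean norm of the entries of a vector or matrix.

\begin{Assumption}\label{ass}
The observations $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)$.
The input $X$ takes values in a bounded open set $\mc X\subset\R^{d_0}$, on which it has a positive density.
For some $\alpha^*\in\mc W$,
\[
Y=f_{\alpha^*}(X)+\xi,\qquad \E[\xi\mid X]=0,\qquad \E\xi^2<\infty.
\]
\end{Assumption}

This assumption is in force throughout, and it includes the Gaussian noise of the original theorem.

\begin{Definition}[Significance]
A feature is non-significant if, at every $x\in\mc X$, replacing its value by any real number leaves $f_{\alpha^*}(x)$ unchanged.
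Otherwise it is significant.
\end{Definition}

For the analysis, we list the $n_s$ significant features first and write $x=(s,z)$ and $P=(u,v)$, so that $Px=us+vz$.
We also write $\alpha=(\theta,v)$, where $\theta$ collects $u$ and all parameters outside $P$.

\begin{Definition}[Feature selection consistency]
A parameter selects correctly if $v=0$ and no column of $u$ is zero.
An estimator is feature selection consistent if it selects correctly with probability tending to one as $n\to\infty$.
\end{Definition}

The empirical risk, the risk and the set of risk minimizers are
\[
R_n(\alpha)=\frac1n\sum_{i=1}^n\big(Y_i-f_\alpha(X_i)\big)^2,\qquad R(\alpha)=\E R_n(\alpha),\qquad
\mc H^*=\{\alpha\in\mc W: R(\alpha)=R(\alpha^*)\}.
\]
Both stages of GL+AGL minimize over $\mc W$ a function of the form
\begin{equation}\label{eq:obj}
R_n(\alpha)+\sum_{k=1}^{d_0}w_k\|P^{[:,k]}\|,\qquad w_k\in(0,\infty].
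\end{equation}
Given $\lambda_n,\zeta_n,\gamma>0$, the GL estimator $\hat\alpha_n$ uses $w_k=\lambda_n$, and the GL+AGL estimator $\tilde\alpha_n$ uses $w_k=\zeta_n\|\hat P_n^{[:,k]}\|^{-\gamma}$.
We set $\infty\cdot0=0$, so an infinite weight constrains its column to be zero.
(The original convention $0/0=1$ only adds a constant to the objective.)
Minimizers exist by compactness, and our results hold for every choice of them.

The statement of the theorem involves the following exponent, where $d$ denotes Euclidean distance.

\begin{Definition}[Growth exponent]
A number $\nu>0$ is a growth exponent if, for some $c>0$,
\begin{equation}\label{eq:growth}
R(\alpha)-R(\alpha^*)\ge c\,d(\alpha,\mc H^*)^\nu\qquad\text{for all }\alpha\in\mc W.
\end{equation}
\end{Definition}

\paragraph{Remarks.}
Inequality \eqref{eq:growth} is what the symbol $\nu$ means in the original theorem, and we fix any pair $(c,\nu)$ that satisfies it.
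The Appendix checks that $\nu\ge2$ automatically, and that such a pair always exists.

\section{Consistent feature selection via a single inequality}

We need two short facts: one about the first-layer weights of risk minimizers, and one about the gradient of $R_n-R$.
We then study the minimizers of \eqref{eq:obj} for general weights, and apply the result once to each stage.

\subsection{First-layer weights of risk minimizers}

The first fact is due to \citet[Lemma 3.1]{dinh2020b}, and we include its proof.

\begin{Lemma}\label{lem:min}
There is $c_0>0$ such that every $(\theta,v)\in\mc H^*$ satisfies $(\theta,0)\in\mc H^*$ and $\|u^{[:,k]}\|\ge2c_0$ for all $k\le n_s$.
\end{Lemma}

\begin{proof}
We have $R(\alpha)-R(\alpha^*)=\E(f_\alpha(X)-f_{\alpha^*}(X))^2$.
Hence $\alpha\in\mc H^*$ exactly when $f_\alpha=f_{\alpha^*}$ on $\mc X$, or equivalently, by analyticity, on $\R^{d_0}$.
Likewise $\nabla_zf_{\alpha^*}$ vanishes on $\mc X$, and so everywhere.
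For $(\theta,v)\in\mc H^*$ it follows that
\[
f_{(\theta,0)}(s,z)=f_{(\theta,v)}(s,0)=f_{\alpha^*}(s,0)=f_{\alpha^*}(s,z),
\]
so $(\theta,0)\in\mc H^*$.
Also $u^{[:,k]}\neq0$, since otherwise $f_{\alpha^*}=f_{(\theta,v)}$ would ignore a significant feature.
As $\mc H^*$ is compact, these column norms have a common positive lower bound.
\end{proof}

\subsection{Convergence of the empirical gradient}

Define
\[
\eta_n=\max_{\mc W}\|\nabla(R_n-R)\|\qquad\text{and}\qquad M=\max_{\mc W}\|\nabla R\|.
\]
Since $\mc W$ is convex, these are Lipschitz constants for $R_n-R$ and $R$.

\begin{Lemma}[Gradient bound]\label{lem:noise}
The risk $R$ is smooth, and there is $c_1>0$ such that $\E\eta_n\le c_1/\sqrt n$ for all $n$.
\end{Lemma}

\begin{proof}
In the loss $(f_{\alpha^*}(X)-f_\alpha(X)+\xi)^2$, the term $\xi^2$ does not depend on $\alpha$, and $X$ is bounded.
So for each multi-index $\mu\ne0$, the derivative $\partial_\alpha^\mu$ of the loss is bounded by a constant times $1+|\xi|$, uniformly near $\mc W$.
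We may therefore differentiate under the expectation.
Thus $R$ is smooth, and $\partial^\mu(R_n-R)(\alpha)$ is a mean of $n$ independent centered variables of uniformly bounded variance.
Consequently,
\begin{equation}\label{eq:var}
\E|\partial^\mu(R_n-R)(\alpha)|\le C_\mu/\sqrt n\qquad\text{for all }\alpha\in\mc W.
\end{equation}
A smooth function $g$ on $[-A,A]$ satisfies $|g(t)|\le|g(t')|+\int|g'|$.
Averaging over $t'$ gives $|g(t)|\le\frac1{2A}\int|g|+\int|g'|$.
For a smooth function $g$ on $\mc W$, we use this in each coordinate in turn and obtain
\begin{equation}\label{eq:ftc}
\max_{\mc W}|g|\le\sum_{\mu\in\{0,1\}^m}(2A)^{|\mu|-m}\int_{\mc W}|\partial^\mu g|.
\end{equation}
Apply \eqref{eq:ftc} to the $m$ components of $\nabla(R_n-R)$, add the results, and take expectations using \eqref{eq:var}.
\end{proof}

\subsection{Group Lasso with general weights}

The next lemma is deterministic. Put $a_0=c\,c_0^{\nu-1}$.

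\begin{Lemma}\label{lem:key}
Let $\alpha=(\theta,v)$ minimize \eqref{eq:obj}, and let $a,b\in(0,\infty)$ satisfy
\[
\eta_n+\sum_{k\le n_s}w_k\le a\le a_0\qquad\text{and}\qquad w_k\ge\eta_n+b\quad\text{for all }k>n_s.
\]
Then
\begin{itemize}
\item[(i)] $\|u^{[:,k]}\|\ge c_0$ for all $k\le n_s$, and $\|v\|\le(a/b)(a/c)^{1/(\nu-1)}$;
\item[(ii)] if $b>M$, then $v=0$.
\end{itemize}
\end{Lemma}

\begin{proof}
Take any $\beta=(\theta',0)\in\mc W$, and let $u'$ be its $u$-component.
The objective is finite at $\beta$, and the minimality of $\alpha$ gives
\begin{align*}
R_n(\alpha)-R_n(\beta)
&\le\sum_{k\le n_s}w_k\big(\|{u'}^{[:,k]}\|-\|u^{[:,k]}\|\big)-\sum_{k>n_s}w_k\|P^{[:,k]}\|\\
&\le(a-\eta_n)\|\theta-\theta'\|-(b+\eta_n)\|v\|.
\end{align*}
Replacing $R_n$ by $R$ changes the left side by at most $\eta_n(\|\theta-\theta'\|+\|v\|)$. Hence
\begin{equation}\label{eq:key}
R(\alpha)-R(\theta',0)+b\|v\|\le a\|\theta-\theta'\|.
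\end{equation}

(i) Let $(\theta',v')$ be a point of $\mc H^*$ nearest to $\alpha$, at distance $r$.
By Lemma \ref{lem:min}, $R(\theta',0)=R(\alpha^*)$, so \eqref{eq:key} and \eqref{eq:growth} yield
\[
c\,r^\nu+b\|v\|\le a\,r.
\]
Therefore $r\le(a/c)^{1/(\nu-1)}\le c_0$ and $\|v\|\le(a/b)r$.
By Lemma \ref{lem:min} again, $\|u^{[:,k]}\|\ge2c_0-r\ge c_0$.

(ii) With $\theta'=\theta$, inequality \eqref{eq:key} gives $b\|v\|\le R(\theta,0)-R(\theta,v)\le M\|v\|$.
\end{proof}

\subsection{Feature selection consistency of GL+AGL}

The last sentence of the following theorem is the main result of \citet{dinh2020b}.

\begin{Theorem}[Feature selection consistency]\label{thm:main}
Let $\gamma>0$.
There are constants $\kappa,K>0$, independent of $n$, such that whenever
\begin{equation}\label{eq:window}
0<\lambda_n\le\kappa\qquad\text{and}\qquad K\lambda_n^{\gamma/(\nu-1)}\le\zeta_n\le\kappa,
\end{equation}
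the estimator $\tilde\alpha_n$ selects correctly with probability at least $1-2c_1/(\lambda_n\sqrt n)$.

In particular, GL+AGL is feature selection consistent if $\lambda_n$ is of order $n^{-1/4}$ and $\zeta_n\to0$ with $\zeta_n=\Omega(n^{-\gamma/(4\nu-4)+\epsilon})$ for some $\epsilon>0$.
\end{Theorem}

\begin{proof}
Set
\[
\kappa=\min\Big\{1,\frac{a_0}{1+n_s+n_sc_0^{-\gamma}}\Big\},\qquad
B=2(n_s+1)\Big(\frac{n_s+1}{c}\Big)^{1/(\nu-1)},\qquad K=(M+2)B^\gamma.
\]
By Lemma \ref{lem:noise} and Markov's inequality, the event $\eta_n\le\lambda_n/2$ has at least the stated probability.
We work on this event.

For the first stage, Lemma \ref{lem:key} applies with $a=(n_s+1)\lambda_n\le a_0$ and $b=\lambda_n/2$. It gives
\[
\|\hat u_n^{[:,k]}\|\ge c_0\quad\text{for all }k\le n_s,\qquad\text{and}\qquad\|\hat v_n\|\le B\lambda_n^{1/(\nu-1)}.
\]
By \eqref{eq:window}, the weights of the second stage then satisfy
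\[
\eta_n+\sum_{k\le n_s}w_k\le\kappa(1+n_sc_0^{-\gamma})\le a_0,\qquad
w_k\ge KB^{-\gamma}=M+2\ge\eta_n+M+1\quad\text{for }k>n_s.
\]
So Lemma \ref{lem:key} applies again, with $a=a_0$ and $b=M+1$.
It shows that no column of $\tilde u_n$ is zero and that $\tilde v_n=0$.

Under the hypotheses of the last sentence, $\lambda_n^{\gamma/(\nu-1)}=O(n^{-\gamma/(4\nu-4)})=o(\zeta_n)$.
Hence \eqref{eq:window} holds for all large $n$, and $\lambda_n\sqrt n\to\infty$.
\end{proof}

\paragraph{Remarks.}
(a) The condition $\zeta_n\to0$ is not printed in the original statement, but the original proof uses it to conclude that $d(\tilde\alpha_n,\mc H^*)\to0$.
We need only $\zeta_n\le\kappa$, and some upper bound is necessary when $n_s\ge1$.
Indeed, if $\zeta_n\ge(M+2)(A\sqrt{d_1})^\gamma$, then every second-stage weight is at least $M+2$.
With probability tending to one, $R_n$ is $(M+1)$-Lipschitz.
Setting any nonzero column to zero then lowers \eqref{eq:obj}, so no feature is selected.

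(b) The theorem also gives consistency for every $\lambda_n\to0$ with $\lambda_n\sqrt n\to\infty$, provided $\zeta_n$ satisfies \eqref{eq:window} for large $n$.
For $\lambda_n$ of order $n^{-1/4}$, the factor $n^\epsilon$ can be replaced by a large constant.

(c) Inequality \eqref{eq:growth} serves only to express the lower bound on $\zeta_n$ as a power of $\lambda_n$.
Without it, \eqref{eq:key} still gives $\|v\|\le(a/b)r$ and
\[
r\le\omega(a):=\sup\{d(\beta,\mc H^*):\ \beta\in\mc W,\ R(\beta)-R(\alpha^*)\le a\,d(\beta,\mc H^*)\}.
\]
By compactness, $\omega(a)$ decreases to $0$ as $a\downarrow0$.
If we choose $a_0>0$ with $\omega(a_0)\le c_0$ and take $B=2(n_s+1)$, the same proof works with the lower bound $\zeta_n\ge K\omega((n_s+1)\lambda_n)^\gamma$.

\section{Conclusions and Discussions}

Selection consistency of GL+AGL follows from inequality \eqref{eq:key} on the single event $\eta_n\le\lambda_n/2$.
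The same inequality keeps the significant columns away from zero in both stages, makes the other columns small in the first, and removes them in the second.

\subsection{Comparison to related works}

The closest work is \citet{dinh2020b}.
The theorem, Lemma \ref{lem:min} and the use of a growth exponent are theirs.
So are the ideas of comparing an estimator with a nearest risk minimizer whose $v$-component is erased, and with a copy of itself in which non-significant weights are erased.
The two-stage reasoning goes back to \citet{zou2006}.
The table shows what has changed.

\begin{center}
\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.43\textwidth}p{0.32\textwidth}@{}}
\toprule
 & \citet{dinh2020b} & This work\\
\midrule
Sampling error & A cited noncentral $\chi^2$ tail bound, a probabilistic Lipschitz bound, a net and a union bound (Lemma 3.3, Sections 5.3 and 5.4) & The variance of a mean and the fundamental theorem of calculus\\
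\addlinespace
First stage & Two comparisons, Young's inequality, and balancing against $\log n/\sqrt n$ (Theorem 3.4, Section 5.1) & Inequality \eqref{eq:key}\\
\addlinespace
Second stage & Two further comparisons (Theorem 3.6) & The same inequality\\
\bottomrule
\end{tabular}
\end{center}

\citet{ho2021} follow the original route, including the generalization bound and Young's inequality.
The bound of \citet{li2026} on the non-significant weights, in a setting where the network grows, likewise contains a generalization error divided by $\lambda_n$.

Our two tools are not new.
Letting the penalty dominate the gradient of the noise is the standard basic inequality for the Lasso \citep{bickel2009}.
The closest version to \eqref{eq:key} that we know is in the proof of Theorem 2 of \citet{beyhum2022}, which gives estimation rates for nonconvex risks with a unique minimizer and local quadratic growth.
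Uniform convergence of empirical gradients is studied in depth by \citet{mei2018}.
Inequality \eqref{eq:ftc} is an elementary Sobolev inequality, and such inequalities are a common way to bound suprema of random fields in parametric statistics; see, for example, \citet{yoshida2011}.
Our contribution is to combine these tools into one lemma that needs no identifiability and serves both stages.

Finally, \citet{yoshida2023} prove selection consistency for penalized estimators in other non-identifiable models.
They assume that the penalty singles out one parsimonious true value, which we do not require.

\subsection{Future works}

As in the original theorem, the architecture is fixed and the estimators are global minimizers.
The constant produced by \eqref{eq:ftc} can grow at least exponentially with the number of parameters, so growing networks would call for a sharper bound on $\eta_n$.
Since the sample enters Lemma \ref{lem:key} only through $\eta_n$, dependent data satisfying \eqref{eq:var} are another natural direction.

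\section*{Broader Impact}

This work is theoretical.
A shorter proof makes the guarantee easier to check and to adapt.
The guarantee assumes a correctly specified model and involves unknown constants, so it does not certify the features selected from any particular dataset.

\section{Appendix}

We check that the exponent in the statement of Theorem \ref{thm:main} makes sense for every analytic network.

\subsection{Every growth exponent is at least two}

Shift the output bias $q$ of $\alpha^*$ by a small amount $t\ne0$, with the sign chosen so that the new parameter $\alpha_t$ lies in $\mc W$.
Then $R(\alpha_t)-R(\alpha^*)=t^2$.
Fix $x_0\in\mc X$, and let $C$ be a Lipschitz constant of $\alpha\mapsto f_\alpha(x_0)$ on $\mc W$.
Every $\beta\in\mc H^*$ has $f_{\alpha_t}(x_0)-f_\beta(x_0)=t$, so $d(\alpha_t,\mc H^*)\ge|t|/C$.
Now \eqref{eq:growth} gives $t^2\ge c(|t|/C)^\nu$, and letting $t\to0$ shows that $\nu\ge2$.

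\subsection{Existence of a growth exponent}

As \citet{dinh2020b} observed, existence comes from the classical inequality of \citet{loj1959}, which we use in the following form.
\emph{If $G$ is real analytic on $\R^m$ with nonempty zero set $Z$, and $T\subset\R^m$ is compact, then there are $C,\nu>0$ such that $d(t,Z)^\nu\le C|G(t)|$ for all $t\in T$.}

The function $(f_\alpha(x)-f_{\alpha^*}(x))^2$ is analytic near the compact set $\mc W\times\overline{\mc X}$.
Its Taylor series in $\alpha$ at any point of $\mc W$ therefore converges on a neighborhood of that point, absolutely and uniformly in $x\in\overline{\mc X}$.
Integrating term by term shows that $R$ is analytic near $\mc W$.

To exclude minimizers of $R$ outside the cube, put $\psi(t)=(A\sin t_1,\dots,A\sin t_m)$.
Apply the inequality to $G=R\circ\psi-R(\alpha^*)$ and $T=[-\pi/2,\pi/2]^m$.
The map $\psi$ is $A$-Lipschitz, sends $T$ onto $\mc W$, and sends $Z$ onto $\mc H^*$.
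For $\alpha=\psi(t)$ with $t\in T$, we conclude that
\[
d(\alpha,\mc H^*)^\nu\le A^\nu d(t,Z)^\nu\le A^\nu C\,\big(R(\alpha)-R(\alpha^*)\big),
\]
which is \eqref{eq:growth}.

\end{document}
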